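# The Cost of Covariates in Partial Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the conditional precision matrix of a partial Gaussian graphical model can be estimated on its own. Suppose each response has at most $d$ neighbors among the responses and $k$ among the covariates. Up to logarithmic factors, the minimax error in spectral norm is $d/\sqrt n+\sqrt d\,k/n$. Under the planted clique conjecture, the best error in polynomial time is $d/\sqrt n+dk/n$, up to a factor $n^{o(1)}$. Both rates are capped at one. The gap occurs although the likelihood is convex and the model is well conditioned. We also determine the minimax rates in Frobenius norm and matrix $\ell_1$-norm up to constants, and show that both have a computational gap.

## 1 Introduction

Suppose we observe $n$ independent copies of a centered normal vector $Z=(Y;X)\in\mathbb R^p\times\mathbb R^q$ with precision matrix
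$$\Omega=\begin{bmatrix}\Omega_{yy}&\Omega_{yx}\\ \Omega_{yx}^\top&\Omega_{xx}\end{bmatrix}.$$
The partial Gaussian graphical model (pGGM) of Yuan and Zhang (2012) takes $\Omega_{yy}$ and $\Omega_{yx}$ to be sparse and leaves $\Omega_{xx}$ unstructured. Those authors show that eliminating $\Omega_{xx}$ gives a convex program, and they bound the joint error of the two remaining blocks.

The networks that they draw from real data use only $\Omega_{yy}$, the precision matrix of the responses given the covariates. For this purpose $\Omega_{yx}$ is a nuisance too, and it dominates the joint bound when each response has many relevant covariates. We therefore ask how much the covariates must cost when only $\Omega_{yy}$ is wanted, and whether a convex program of polynomial size can attain that cost.

Let the rows of $\Omega_{yy}$ be $d$-sparse and the rows of $\Omega_{yx}$ be $k$-sparse, and ignore logarithms for now. Covariate effects that are too weak to detect can shift any one entry of $\Omega_{yy}$ by $k/n$. Adding this over a row suggests a cost of $dk/n$ in spectral norm. However, when $d$ responses share the same weak covariates, those covariates have a strong effect on the *sum* of the responses. An estimator that examines such sums does better. Finding the right sum is a clique search.

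Our results are as follows.

- **Minimax rates.** The covariates cost $\sqrt d\,k/n$ in spectral norm and in matrix $\ell_1$-norm. In Euclidean norm, a whole row of $\Omega_{yy}$ costs only $k/n$, the same as a single entry.
- **Computational gap.** Under the planted clique conjecture, polynomial-time estimators pay $dk/n$ in spectral norm. Thus the covariates are statistically free up to $k\approx\sqrt{dn}$, but computationally free only up to $k\approx\sqrt n$.
- **Time versus accuracy.** For $1\le r\le d$, an estimator with running time $p^{O(r)}\,\mathrm{poly}(n,q)$ pays $dk/(n\sqrt r)$. We prove a corresponding lower bound for low-degree tests.

For example, take $d=n^{0.4}$ and $k=n^{0.7}$. The minimax spectral error is then $n^{-0.1}$, as if there were no covariates. Under the conjecture, no polynomial-time estimator attains $n^{-\epsilon}$ for any $\epsilon>0$.

### 1.1 Related Work

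The pGGM likelihood was also studied by Sohn and Kim (2012) and Wytock and Kolter (2013). Yin and Li (2011) and Cai et al. (2013) instead assume that the regression matrix $-\Omega_{yy}^{-1}\Omega_{yx}$ is sparse. Without covariates, the minimax spectral rate is $d\sqrt{\log p/n}$ (Cai, Liu and Zhou, 2016).

The closest results are those of Ren et al. (2015) and Chen et al. (2016). The first paper shows that one entry of a $p$-dimensional precision matrix of degree $s$ has minimax error $n^{-1/2}+s\log p/n$. Thresholding such entrywise estimates leads to the cost $dk/n$. The second paper attains the rate $d\sqrt{\log p/n}$ in the sparse regression model when $k=o(\sqrt{n/\log q})$. We show that this square-root barrier, which is statistical for an entry, is computational for the matrix. Tan, Romon and Bellec (2022) estimate a noise covariance in multivariate regression with known design covariance. To our knowledge, neither the rate $\sqrt d\,k/n$ nor the gap has appeared in the literature.

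Our estimator builds on the debiased Lasso (Zhang and Zhang, 2014), in the form used by Javanmard and Montanari (2014) and Cai and Guo (2017). We change its constraint so that exponentially many directions can be treated at once. Combining one-dimensional estimates into a vector is a standard device (Lugosi and Mendelson, 2019), and our symmetrization follows Yuan (2010).

Planted clique reductions in statistics were developed by Berthet and Rigollet (2013). We use the passage from graphs to Gaussian matrices of Ma and Wu (2015); see also Brennan, Bresler and Huleihel (2018). Our basic hard instance is a sparse canonical correlation model. Gao, Ma and Zhou (2017) proved hardness of estimating the canonical directions in such models. Priors that place a sparse random matrix inside a submatrix appear in Cai and Wu (2020), and a time–accuracy trade-off for sparse PCA appears in Ding et al. (2024).

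### 1.2 Notation

- $\|h\|_{(r)}$: the Euclidean norm of the $r$ entries of $h$ that are largest in absolute value.
- $\|A\|_F$, $\|A\|_2$, $\|A\|_1$: the Frobenius norm, the spectral norm and the largest absolute column sum. For symmetric $A$ we have $\|A\|_2\le\|A\|_1$.
- $1_T$: the indicator vector of a set $T$.
- $\mathbf Y\in\mathbb R^{n\times p}$, $\mathbf X\in\mathbb R^{n\times q}$: the data matrices.
- $c,C$: positive constants that depend only on the eigenvalue bound $M$ below and may change between lines.

Throughout,
$$L=\log(p+q),\qquad a=\sqrt{\frac{d\log p}{n}},\qquad b=\frac{kL}{n}.$$

### 1.3 Outline

Section 2 defines the model and the estimators. Section 3 gives the minimax rates, and Section 4 gives the computational limits. Section 5 draws a consequence for multivariate regression, and Section 6 concludes. The proofs are in Appendix A.

## 2 Sparse Conditional Precision Matrix Estimation

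### 2.1 Partial Gaussian Graphical Model

Fix $M>1$. Let $\mathcal G$ be the set of precision matrices with eigenvalues in $[1/M,M]$ such that each row of $\Omega_{yy}$ has at most $d$ nonzero entries and each row of $\Omega_{yx}$ has at most $k$. The block $\Omega_{xx}$ may be dense.

**Definition 1 (Risk).** An estimator $\hat\Omega$ is a symmetric $p\times p$ matrix computed from the data, possibly with extra randomness. Its risk $\mathcal R_2(\hat\Omega)$ is the smallest $t$ such that
$$\Pr{}_\Omega\big(\|\hat\Omega-\Omega_{yy}\|_2>t\big)\le 0.1\qquad\text{for all }\Omega\in\mathcal G.$$
The risks $\mathcal R_1$ and $\mathcal R_F$ are defined in the same way from $\|\cdot\|_1$ and $p^{-1/2}\|\cdot\|_F$.

Fix a response $i$. Let $\mathbf y$ be its data column, let $\mathbf U$ hold the other $p+q-1$ columns, and put $S=\mathbf U^\top\mathbf U/n$. Then
$$\mathbf y=\mathbf U\beta+\xi,\qquad \beta=-\Omega_{-i,i}/\Omega_{ii},\qquad \xi\sim\mathcal N(0,\sigma^2I),\qquad \sigma^2=1/\Omega_{ii},$$
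where $\xi$ is independent of $\mathbf U$. Write $\beta=(\beta_y;\beta_x)$. The $i$th column of $\Omega_{yy}$ is determined by $\beta_y$ and $\sigma^2$.

### 2.2 The Estimator of Order $r$

For an integer $1\le r\le d$, define the set of directions
$$\mathcal V_r=\{v\in r^{-1/2}\mathbb Z^{p-1}:\ \|v\|_0\le r,\ \|v\|_2\le 3/2\}.$$
We pad these vectors with zeros in the covariate coordinates when needed. The constants $C_1,C_2,C_3$ below are sufficiently large and are chosen in that order. Steps 1–3 are carried out for each response $i$.

**Step 1 (pilot).** With $\rho=C_1\sqrt{L/n}$, compute
$$\hat\beta\in\arg\min_{\beta'}\ \|\mathbf y-\mathbf U\beta'\|_2^2/n+\rho\|\beta'\|_1 .$$
After a change of variables, this Lasso is the univariate pGGM estimator (Yu and Bien, 2019). Let $\hat\sigma^2$ be $\|\mathbf y-\mathbf U\hat\beta\|_2^2/n$, clipped to $[1/M,M]$.

**Step 2 (corrections).** For each $v\in\mathcal V_r$, compute from $\mathbf U$ alone
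$$\hat u_v\in\arg\min\big\{u^\top Su:\ \|Su-v\|_{(k)}\le C_2\sqrt b\big\},\tag{2.1}$$
and set $\hat t_v=v^\top\hat\beta+\hat u_v^\top\mathbf U^\top(\mathbf y-\mathbf U\hat\beta)/n$.

**Step 3 (aggregation).** With $\delta_r=C_3(\sqrt{r\log p/n}+b)$, solve
$$\hat\theta\in\arg\min\big\{\|\theta\|_1:\ |v^\top\theta-\hat t_v|\le\delta_r\ \text{ for all }v\in\mathcal V_r\big\}.\tag{2.2}$$
An infeasible program returns zero. Define a $p\times p$ matrix by $\tilde\Omega_{ii}=1/\hat\sigma^2$ and $\tilde\Omega_{-i,i}=-\hat\theta/\hat\sigma^2$.

**Step 4 (symmetrization).** Let $\hat\Omega^{(r)}$ be a symmetric matrix nearest to $\tilde\Omega$ in the norm
$$\|A\|_\star=\max_i\big(\|A_{\cdot i}\|_2+d^{-1/2}\|A_{\cdot i}\|_1\big).$$

We also define $\hat\Omega^{(0)}$, which skips (2.1) and (2.2) and obtains $\hat\theta$ by keeping the $d$ entries of $\hat\beta_y$ that are largest in absolute value.

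The norm in (2.1) is the essential choice. The usual constraint bounds $\|Su-v\|_\infty$. Making that constraint feasible for all $p^{O(r)}$ directions by a union bound would enlarge its tolerance by about $\sqrt r$, which would cancel the gain. The norm $\|\cdot\|_{(k)}$ already involves a union bound over $e^{O(kL)}$ vectors, so the extra directions change only a constant.

## 3 Theoretical Analysis

**Assumption 1.** We have $3\le d\le\min(k,p)$, $b\le c_0$ and $p\ge p_*$. Here $c_0\le1$ is sufficiently small and $p_*$ is sufficiently large, both depending only on $M$.

We first show that the bias of the corrected estimates does not grow with $r$.

**Proposition 1.** *Under Assumption 1, fix $i$ and $1\le r\le d$. With probability at least $1-Cp^{-2}$,*
$$\|\hat\beta-\beta\|_2\le C\sqrt b,\qquad|\hat\sigma^2-\sigma^2|\le\delta_1,\qquad\max_{v\in\mathcal V_r}|\hat t_v-v^\top\beta_y|\le\delta_r .$$

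This leads to the following error bound.

**Theorem 1.** *Let $\varepsilon_0=\sqrt b$, and let $\varepsilon_r=a+\sqrt{d/r}\,b$ for $1\le r\le d$. Under Assumption 1, for every $\Omega\in\mathcal G$ and $0\le r\le d$, the error $\Delta=\hat\Omega^{(r)}-\Omega_{yy}$ satisfies*
$$p^{-1/2}\|\Delta\|_F\le C\varepsilon_r,\qquad\|\Delta\|_2\le\|\Delta\|_1\le C\sqrt d\,\varepsilon_r$$
*with probability at least $1-C/p$.*

The lower bounds need enough variables to hide weak effects. We have not optimized the exponents in the next assumption.

**Assumption 2.** We have $d\log p\le\sqrt n$, $p\ge d^3$ and $q\ge(pk)^3$.

**Theorem 2.** *Under Assumptions 1 and 2, every estimator satisfies*
$$\mathcal R_F\ge c(a+b),\qquad\mathcal R_1\ge c\sqrt d\,(a+b),\qquad\mathcal R_2\ge c\min\Big\{1,\ \sqrt d\,a+\big(1+\sqrt{d/L}\big)b\Big\}.$$
*These bounds remain true if $\Omega_{xx}$ is known to be the identity.*

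**Corollary 1.** *Under Assumptions 1 and 2,*
$$\inf_{\hat\Omega}\mathcal R_F\asymp\sqrt{\frac{d\log p}{n}}+\frac{k\log q}{n},\qquad\inf_{\hat\Omega}\mathcal R_1\asymp d\sqrt{\frac{\log p}{n}}+\frac{\sqrt d\,k\log q}{n}.$$
*The minimax spectral risk equals the second rate, capped at one, within a factor $C\sqrt{\min(d,L)}$.*

*Proof.* Combine Theorem 2 with Theorem 1 for $r=d$, and note that $L\asymp\log q$. The constant estimator $I$ gives the cap. ∎

In the first two norms, the rate without covariates is therefore attainable exactly when $k\lesssim\sqrt{dn\log p}/\log q$. Knowing that $\Omega_{xx}=I$ does not improve either rate.

## 4 Computational Analysis

Steps 1–4 consist of convex programs, and the norm in (2.1) can be evaluated by sorting. Hence $\hat\Omega^{(r)}$ can be computed in time $p^{O(r)}\,\mathrm{poly}(n,p,q)$. This is polynomial for $r=0$ and $r=1$. We show that the better of these two estimators essentially cannot be improved in polynomial time.

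**Assumption 3 (Planted clique conjecture).** Consider testing the random graph $G(N,1/2)$ against the same graph with a clique added on $k_0$ uniformly chosen vertices. Along any sequence with $N\to\infty$ and $\limsup\log k_0/\log N<1/2$, the sum of the two error probabilities of any randomized polynomial-time test has limit inferior at least $1/2$.

As is customary, algorithms are given the size parameters, and they may perform real arithmetic and draw uniform and normal variables at unit cost. Ma and Wu (2015) discuss discretization.

We work in the polynomial regime
$$d=\lceil n^\alpha\rceil,\qquad k=\lceil n^\kappa\rceil,\qquad p\ge\max(n,d^3),\qquad(pk)^3\le q\le n^{O(1)},\tag{4.1}$$
where $0<\alpha<1/2$ and $\alpha\le\kappa<1$ are fixed. Assumptions 1 and 2 then hold for large $n$.

**Theorem 3.** *Under Assumption 3 and (4.1), fix $\epsilon>0$. Every randomized polynomial-time estimator satisfies, for all large $n$,*
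$$\mathcal R_1\ge\mathcal R_2\ge n^{-\epsilon}\min\Big\{1,\frac{dk}{n}\Big\},\qquad\mathcal R_F\ge n^{-\epsilon}\min\Big\{\frac{\sqrt d\,k}{n},\sqrt{\frac kn}\Big\}.$$

The instances in the proof have $\Omega_{xx}=I$ and condition number $1+o(1)$.

**Corollary 2.** *Under Assumption 3 and (4.1), the optimal risks are as follows, up to factors $n^{o(1)}$.*

| Risk | All estimators | Polynomial time |
|---|---|---|
| $\mathcal R_2$ and $\min(1,\mathcal R_1)$ | $\min\{1,\ d/\sqrt n+\sqrt d\,k/n\}$ | $\min\{1,\ d/\sqrt n+dk/n\}$ |
| $\mathcal R_F$ | $\sqrt{d/n}+k/n$ | $\sqrt{d/n}+\min\{\sqrt d\,k/n,\ \sqrt{k/n}\}$ |

*Proof.* The middle column is Corollary 1. In the last column, the upper bounds come from $I$, $\hat\Omega^{(0)}$ and $\hat\Omega^{(1)}$. The lower bounds come from Theorems 2 and 3. ∎

Thus a polynomially small spectral error becomes possible at $n\approx d^2+k\sqrt d$, but possible in polynomial time only at $n\approx d^2+kd$. For comparison, the bound of Yuan and Zhang (2012) gives $\mathcal R_F\lesssim\sqrt b$ on $\mathcal G$ when $n\gtrsim pkL$. Corollary 1 replaces $\sqrt b$ by $a+b$, and its upper bound needs only $n\gtrsim kL$.

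The next result concerns intermediate values of $r$ and uses no conjecture. Let $\mathbb E_0$ and $\operatorname{Var}_0$ refer to sampling under $\Omega=I$.

**Theorem 4.** *Under Assumptions 1 and 2, let $1\le r\le d$. There is a prior $\Pi$ with $\Pi(\mathcal G)\ge1-ke^{-k/6}$ under which*
$$\|\Omega_{yy}-I\|_2\ge c\min\Big\{1,\frac{dk}{n\sqrt r}\Big\},$$
*and such that every polynomial $f$ in the data of degree at most $\frac12r\log p$ satisfies*
$$(\mathbb E_\Pi f-\mathbb E_0f)^2\le Cq^{-1/6}\operatorname{Var}_0f .$$

An estimator with spectral error below half this separation would distinguish $\Pi$ from $\Omega=I$. Degree $D$ is commonly used as a proxy for running time $e^{D}$, up to logarithms in the exponent. On that heuristic reading, the spectral bound of Theorem 1 is optimal for every $r$ up to logarithmic factors.

## 5 Multivariate Regression with Unknown Covariance

The model can be written as $Y=\Gamma X+\varepsilon$, where $\Gamma=-\Omega_{yy}^{-1}\Omega_{yx}$ and the noise has precision matrix $\Omega_{yy}$. Suppose that the rows of $\Gamma$, rather than those of $\Omega_{yx}$, are required to be $k$-sparse.

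The spectral bound of Theorem 3 holds for this class too. Its proof uses only instances with $\Omega_{yx}=-B$ and $\Omega_{yy}=I+BB^\top$, where $B$ has rank at most one. For these, $\Gamma=B/(1+\|B\|_2^2)$ has the same support as $\Omega_{yx}$.

Consequently, under Assumption 3 and (4.1), no polynomial-time method attains the rate $d\sqrt{\log p/n}$ when $\kappa>1/2$. The exponent $1/2$ in the sparsity condition of Chen et al. (2016) is therefore the best possible in polynomial time. We do not claim Theorem 1 for this class.

## 6 Conclusion

Eliminating $\Omega_{xx}$ from a Gaussian graphical model leaves a tractable problem. Treating $\Omega_{yx}$ as a nuisance as well, at the optimal statistical cost, is as hard as detecting a planted clique. The loss from restricting to polynomial time can be as large as $\sqrt d$, up to $n^{o(1)}$.

Our spectral minimax bounds differ by a factor of at most $C\sqrt{\log q}$, which we have not removed. The estimators also use $d$, $k$ and $M$, and we have not studied adaptation to these parameters.

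## A Technical Proofs

### A.1 Proof of Proposition 1

The rows of $\mathbf U$ have a covariance matrix $\Lambda$ with eigenvalues in $[1/M,M]$. We use two standard facts.

- *Bernstein's inequality.* Let $G_1,G_2$ be centered, jointly normal variables with variances at most $C$. For $0<t\le n$, the average of $n$ independent copies of $G_1G_2$ lies within $C\sqrt{t/n}$ of its mean with probability at least $1-2e^{-t}$.
- *Restricted eigenvalues* (Raskutti et al., 2010, Theorem 1). With probability at least $1-Ce^{-cn}$, every vector $h$ satisfies
$$\sqrt{h^\top Sh}\ge\tfrac14\|\Lambda^{1/2}h\|_2-9\sqrt{ML/n}\,\|h\|_1.\tag{A.1}$$

**Lemma 1.** *We have $|\mathcal V_r|\le p^{4r}$ and $\|h\|_{(r)}\le2\max_{v\in\mathcal V_r}v^\top h$. Moreover, for all vectors $g$ and $h$,*
$$|g^\top h|\le\|g\|_{(k)}\big(\|h\|_2+\|h\|_1/\sqrt k\big).\tag{A.2}$$

*Proof.* For $v\in\mathcal V_r$, the integer vector $\sqrt r\,v$ has $\ell_1$-norm at most $2r$. It is therefore a sum of $2r$ vectors from $\{0,\pm e_j\}$, which gives $|\mathcal V_r|\le(2p)^{2r}\le p^{4r}$.

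Let $J$ index the $r$ largest entries of $h\ne0$. Rounding $h_J/\|h_J\|_2$ to the grid moves it by at most $1/2$ and keeps its support inside $J$. The result is a vector $v\in\mathcal V_r$ with $v^\top h\ge\|h_J\|_2/2$.

For (A.2), apply Cauchy–Schwarz on the $k$ largest entries of $g$. Each remaining entry is at most $\|g\|_{(k)}/\sqrt k$ in absolute value. ∎

*Proof of Proposition 1.* By Bernstein's inequality, with probability at least $1-Cp^{-2}$,
$$\|\mathbf U^\top\xi\|_\infty/n\le\rho/4,\qquad\big|\|\xi\|_2^2/n-\sigma^2\big|\le C\sqrt{\log p/n}.$$
Let $h=\hat\beta-\beta$ and $J=\operatorname{supp}\beta$, so that $|J|\le2k$. Optimality of $\hat\beta$ gives
$$h^\top Sh\le\tfrac\rho2\big(3\|h_J\|_1-\|h_{J^c}\|_1\big).$$
Hence $\|h\|_1\le4\sqrt{2k}\|h\|_2$. Since $b\le c_0$, inequality (A.1) gives $c\|h\|_2^2\le h^\top Sh\le C\sqrt b\,\|h\|_2$. Therefore
$$\|h\|_2+\|h\|_1/\sqrt k\le C\sqrt b,\qquad h^\top Sh+|h^\top\mathbf U^\top\xi|/n\le Cb.\tag{A.3}$$
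This proves the first claim. Expanding $\|\xi-\mathbf Uh\|_2^2/n$ proves the second.

Next, put $u_v=\Lambda^{-1}v$. Let $\mathcal W$ be the analogue of $\mathcal V_k$ in dimension $p+q-1$. Both $\mathcal V_r$ and $\mathcal W$ have at most $e^{4kL}$ elements. Apply Bernstein's inequality with $t=10kL\le n$ to $w^\top Su_v$ and $u_v^\top Su_v$, for all $w\in\mathcal W$ and $v\in\mathcal V_r$. By Lemma 1, with probability at least $1-4e^{-2kL}$,
$$\|Su_v-v\|_{(k)}\le C_2\sqrt b\quad\text{and}\quad u_v^\top Su_v\le C\qquad\text{for all }v\in\mathcal V_r.$$
This event depends only on $\mathbf U$. On it, every program (2.1) is feasible and $\hat u_v^\top S\hat u_v\le C$. Now write
$$\hat t_v-v^\top\beta=(v-S\hat u_v)^\top h+\hat u_v^\top\mathbf U^\top\xi/n .$$
The first term is at most $Cb$ in absolute value, by (A.2) and (A.3). Given $\mathbf U$, the second is centered normal with variance at most $C/n$. Its largest absolute value over $\mathcal V_r$ is at most $C\sqrt{r\log p/n}$ with probability at least $1-2p^{-2}$. ∎

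### A.2 Proof of Theorem 1

Work on the event that Proposition 1 holds for all $p$ responses, using $r=1$ there if the order is zero. Fix $i$ and put $h=\hat\theta-\beta_y$.

Suppose $r\ge1$. Then $\beta_y$ is feasible in (2.2), so Lemma 1 gives $\|h\|_{(r)}\le4\delta_r$. Thus
$$\|h\|_{(d)}\le\sqrt{d/r}\,\|h\|_{(r)}\le C\varepsilon_r.$$
Since $\|\hat\theta\|_1\le\|\beta_y\|_1$ and $\beta_y$ is $d$-sparse, we have $\|h\|_1\le2\sqrt d\,\|h\|_{(d)}$. It follows that
$$\|h\|_2^2\le\|h\|_{(d)}^2+\|h\|_1\|h\|_{(d)}/\sqrt d\le3\|h\|_{(d)}^2.$$

If $r=0$, then $h$ is $2d$-sparse and $\|h\|_2\le2\|\hat\beta_y-\beta_y\|_2\le C\sqrt b$.

In both cases $\|h\|_2+\|h\|_1/\sqrt d\le C\varepsilon_r$. We also have $\hat\sigma^{-2}\le M$ and $|\hat\sigma^{-2}-\sigma^{-2}|\le M^2\delta_1\le C\varepsilon_r$. The vector $(1;\beta_y)$ is $d$-sparse with Euclidean norm at most $M^2$. Together these give $\|\tilde\Omega-\Omega_{yy}\|_\star\le C\varepsilon_r$.

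Step 4 at most doubles this error. Finally, $p^{-1/2}\|\Delta\|_F\le\|\Delta\|_\star$ and $\|\Delta\|_1\le\sqrt d\,\|\Delta\|_\star$. ∎

### A.3 Proof of Theorem 2

For $B\in\mathbb R^{p\times q}$, let $P_B$ be the law of $n$ observations from
$$Y\sim\mathcal N(0,I),\qquad X\mid Y\sim\mathcal N(B^\top Y,I).$$
The precision matrix of this model is
$$\Omega_B=\begin{bmatrix}I+BB^\top&-B\\-B^\top&I\end{bmatrix}.$$
Fix a sufficiently small constant $\mu=\mu(M)\le1/24$. Since $\|\Omega_B-I\|_2\le\|B\|_2+\|B\|_2^2$, the eigenvalue condition holds whenever $\|B\|_2^2\le\mu$.

We use three elementary tools. Here TV denotes total variation distance, and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

1. *Two hypotheses.* Suppose a prior gives $\mathcal G$ probability at least $0.9$, its mixture is within TV $1/4$ of $P_0$, and $\Omega_{yy}$ is always at distance at least $t$ from $I$. Then the risk in that norm is at least $t/2$. Otherwise, thresholding the distance from $\hat\Omega$ to $I$ would give a test with total error at most $0.3<3/4$.

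2. *Many bits.* Suppose a prior on $\mathcal G$ involves uniform bits $\gamma_i$, and for each $i$ the laws of the data given $\gamma_i=0$ and $\gamma_i=1$ are within TV $1/4$. Any decoder then errs on each bit with probability at least $3/8$. So it errs on at least a quarter of the bits with probability at least $1/6>0.1$.

3. *Random sets.* Suppose a random set $T$ satisfies $\Pr(R\subseteq T)\le\pi^{|R|}$ for all $R$. For numbers $z_j\ge1$, expanding the product gives
$$\mathbb E\prod_{j\in T}z_j\le\exp\Big(\pi\sum_j(z_j-1)\Big).\tag{A.4}$$

To *scatter* a random vector $g\in\mathbb R^p$, take $K$ disjoint groups of $w$ columns of $B$. Independently in each group, set one uniformly chosen column equal to a fresh copy of $g$. All other columns are zero. Below, primes denote independent copies.

**Lemma 2.** *Suppose $K/w\le2q^{-1/3}$. Suppose also that $\mathbb E_{g,g'}\exp(g^\top\mathbf Y^\top\mathbf Yg')\le q^{1/6}$ with probability at least $0.9$ over $\mathbf Y$. Then $\mathrm{TV}(\mathbb E P_B,P_0)\le1/4$.*

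*Proof.* The law of $\mathbf Y$ does not depend on $B$. Given $\mathbf Y$ in the stated event, the two conditional laws of $\mathbf X$ satisfy
$$1+\chi^2=\mathbb E\,e^{\langle\mathbf YB,\mathbf YB'\rangle}\le(1+q^{1/6}/w)^K\le\exp(2q^{-1/6}).$$
Since $q$ is large, their distance is at most $0.15$. ∎

Given a $d$-element set $A$ of responses and an integer $1\le m\le d$, define a prior $\Pi(A,m)$ as follows. It scatters $g=\tau1_T$, where $T$ is a uniform $m$-subset of $A$ and
$$K=\lfloor kd/(2m)\rfloor,\qquad w=\lfloor q/K\rfloor,\qquad\tau^2=\mu/\max(n,mk).$$

**Lemma 3.** *Under $\Pi(A,m)$ we have $K/w\le2q^{-1/3}$ and $\|BB^\top\|_2\ge\frac\mu4\min(1,mk/n)$. Moreover, $\Omega_B\in\mathcal G$ with probability at least $1-ke^{-k/6}$.*

*Proof.* The first claim follows from $K\le kp\le q^{1/3}$. Since $K\ge kd/(4m)$,
$$\|BB^\top\|_2\ge\|B^\top1_A\|_2^2/d=K\tau^2m^2/d\ge\tau^2mk/4.$$
The number of nonzero entries in a row indexed by $A$ is binomial with mean at most $k/2$. By Chernoff's bound, all $d\le k$ of these counts are at most $k$, except with probability $ke^{-k/6}$. In that case $\|B\|_2^2\le\|B\|_1\|B^\top\|_1\le\tau^2mk\le\mu$. Finally, $BB^\top$ is supported on $A\times A$. ∎

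*Proof of Theorem 2.* It suffices to bound the risks below by each term separately.

**(a) $\mathcal R_1\ge c\sqrt d\,b$ and $\mathcal R_2\ge cb$.** Let $u$ be a fixed $d$-sparse unit vector. Scatter $g=\sqrt{\mu L/n}\,u$ with $K=k$ and $w=\lfloor q/(pk)\rfloor$. Then $\Omega_B\in\mathcal G$ and $\Omega_{yy}=I+\mu b\,uu^\top$.

We have $K/w\le2q^{-1/3}$. With probability at least $0.9$, $\|\mathbf Yu\|_2^2\le2n$, and then the exponential moment in Lemma 2 is at most $e^{2\mu L}\le q^{1/6}$. So Lemma 2 applies.

Choose $u$ with one entry equal to $1/\sqrt2$ and $d-1$ entries equal to $1/\sqrt{2(d-1)}$. Then $\|uu^\top\|_1\ge\sqrt{d-1}/2$ and $\|uu^\top\|_2=1$. The first tool gives both claims.

**(b) $\mathcal R_F\ge cb$.** Give each response $i$ its own $kw$ covariates and a uniform bit $\gamma_i$. If $\gamma_i=1$, use construction (a) on these covariates with $u=e_i$. Otherwise leave their columns zero. The $p$ parts of the data are independent, so the second tool applies. We have $\Omega_{ii}=1+\gamma_i\mu b$. If we decode $\gamma_i$ by thresholding $\hat\Omega_{ii}$, each decoding error contributes at least $(\mu b/2)^2$ to the squared Frobenius error.

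**(c) $\mathcal R_2\ge c\min(1,\sqrt{d/L}\,b)$.** By (a), we may assume $d\ge L$. Then $k\ge\log p$ is large. Use $\Pi(A,m)$ with a fixed $A$ and $m=\lfloor\sqrt{dL}\rfloor$.

With probability at least $0.9$, $\|\mathbf Y_A^\top\mathbf Y_A/n-I\|_2\le C'\sqrt{d/n}$ for an absolute constant $C'$. Since $m\sqrt{d/n}\le L$, on this event
$$g^\top\mathbf Y^\top\mathbf Yg'\le\mu\big(|T\cap T'|+C'L\big).$$
By (A.4), $\mathbb Ee^{\mu|T\cap T'|}\le\exp(2\mu m^2/d)\le e^{2\mu L}$. Lemma 2 therefore applies when $\mu$ is small. Since $mk/n\ge\frac12\sqrt{d/L}\,b$, Lemma 3 and the first tool give the claim.

**(d) $\mathcal R_F\ge ca$ and $\mathcal R_1\ge\mathcal R_2\ge c\sqrt d\,a$.** This part uses the construction of Cai, Liu and Zhou (2016). We include a proof under our assumptions.

Put $h=\lfloor(d-1)/2\rfloor$ and $\tau^2=\mu\log p/n$. Take two disjoint sets $V_1,V_2$ of $\lfloor p/2\rfloor$ responses each. Choose $h$-subsets $(T_i)_{i\in V_1}$ of $V_2$ uniformly, subject to no element being used more than $2h$ times. With independent uniform bits $\gamma_i$, set
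$$\Omega_{yy}=I-\tau\sum_{i\in V_1}\gamma_i\big(e_i1_{T_i}^\top+1_{T_i}e_i^\top\big),\qquad\Omega_{yx}=0,\qquad\Omega_{xx}=I.$$
The rows are $d$-sparse, and their absolute off-diagonal sums are at most $d\tau\le\sqrt\mu$. Hence $\Omega\in\mathcal G$.

Fix $i$ and condition on all the other bits and sets. Then $T_i$ is a uniform $h$-subset of a set containing at least half of $V_2$. So (A.4) holds with $\pi=5h/p$.

Let $\Sigma_0$ be the covariance of $Y$ when $\gamma_i=0$. By the Neumann series, it has nonnegative entries and row sums at most $2$. For independent copies $T,T'$ of $T_i$, put
$$x=\tau^21_T^\top\Sigma_01_T,\qquad x'=\tau^21_{T'}^\top\Sigma_01_{T'},\qquad z=\tau^21_T^\top\Sigma_01_{T'}.$$
All three lie in $[0,2h\tau^2]$, so $x+x'+2z\le1/2$. Gaussian integration and the Schur complement formula show that the divergence of $\gamma_i=1$ from $\gamma_i=0$ satisfies
$$1+\chi^2=\mathbb E\left[\frac{(1-x)(1-x')}{1-x-x'-2z}\right]^{n/2}\le\mathbb E\,e^{nxx'+2nz}.$$

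Assumption 2 gives $nxx'\le\mu^2$. The vector $y=\Sigma_01_{T'}$ has entries in $[0,2]$ with sum at most $2h$. By convexity, $\sum_j(p^{2\mu y_j}-1)\le hp^{4\mu}$. Thus (A.4) gives
$$\mathbb Ee^{2nz}\le\exp(5h^2p^{4\mu-1})\le\exp(2p^{-1/6}).$$
Hence $\chi^2\le1/4$, and the second tool applies.

For the spectral norm, decode $\gamma_i$ by thresholding $(\hat\Omega1_{V_2})_i$, whose target is $-\gamma_ih\tau$. Errors on a quarter of the bits force $\|\hat\Omega-\Omega_{yy}\|_2\ge h\tau/4$. For the Frobenius norm, threshold $\|\hat\Omega_{i,V_2}\|_2$, whose target is $\gamma_i\sqrt h\,\tau$. Errors on a quarter of the bits force $\|\hat\Omega-\Omega_{yy}\|_F^2\ge cph\tau^2$. ∎

### A.4 Proof of Theorem 3

Suppose one of the bounds fails along a subsequence. We construct a test that contradicts Assumption 3. Put $\eta=\min(\epsilon,\alpha,1-\kappa)/10$ and
$$N=2k^2,\qquad k_0=\lfloor kn^{-\eta}\rfloor,\qquad d_0=\lfloor n^{-2\eta}\min(d,n/k)\rfloor,\qquad p_0=\lceil Nd_0/k_0\rceil.$$
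Then $\lim\log k_0/\log N<1/2$. For large $n$ we also have $d_0\ge n^{7\eta}$ and $p_0\le3n^{-\eta}\min(dk,n)$. In particular, $p_0=o(n)$ and $p_0\le\min(p,k^2)$.

**Step 1: from a graph to a Gaussian matrix.** Given a graph on $N$ vertices, call its first $p_0$ vertices rows and its last $k^2$ vertices columns. If a $k_0$-clique is planted, let $A$ and $F$ be its rows and columns. Otherwise let both sets be empty.

In the planted case, $\mathbb E|A|\in[d_0,d_0+1]$. Chernoff's bound for hypergeometric variables gives
$$d_0/2\le|A|\le2d_0,\qquad k_0/4\le|F|\le k_0,\tag{A.5}$$
except with probability $n^{-\omega(1)}$.

Let $\varphi$ be the standard normal density and let $\nu=1/\log n$. Let $f_1$ be the $\mathcal N(\nu,1)$ density conditioned on $|x-\nu|\le\frac14\log n$. For large $n$ we have $f_1\le2\varphi$, so $f_0=2\varphi-f_1$ is also a density. Both can be sampled by rejection from $\varphi$.

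Replace each row–column edge by a draw from $f_1$, and each non-edge by a draw from $f_0$. A fair coin becomes exactly $\mathcal N(0,1)$. A clique edge becomes $\mathcal N(\nu,1)$ up to TV $n^{-\omega(1)}$. Given $(A,F)$, the resulting matrix $W$ is therefore within TV $o(1)$ of $\nu1_A1_F^\top$ plus independent standard normal entries.

**Step 2: from the matrix to a sample.** Take $s=1$ for the spectral bound and $s=\lceil p/d_0\rceil$ for the Frobenius bound. Reserve $s$ disjoint blocks of $k^2$ covariates, and choose a block $t^*$ uniformly. Identify the $p_0$ rows with responses through a uniformly random injection.

Draw $\mathbf Y$ with independent standard normal entries, and let $\mathbf Y_0$ consist of the $p_0$ selected columns. Since $p_0=o(n)$, we have $\|\mathbf Y_0\|_2<2\sqrt n$ with probability $1-o(1)$. If this fails, stop and report no clique. Otherwise define block $t^*$ of $\mathbf X$ as
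$$\frac{\mathbf Y_0W}{2\sqrt n}+\mathbf G,$$
where the columns of $\mathbf G$ are independent $\mathcal N(0,I-\mathbf Y_0\mathbf Y_0^\top/(4n))$ vectors. If $W$ has its ideal law, the two noise covariances add to the identity.

Set $(A_{t^*},F_{t^*})=(A,F)$. For each $t\ne t^*$, independently draw $(A_t,F_t)$ from the law that $(A,F)$ has in the planted case, after the injection. Put
$$B_t=\frac{\nu}{2\sqrt n}1_{A_t}1_{F_t}^\top,\qquad B=(B_1,\dots,B_s,0).$$
For $t\ne t^*$, generate block $t$ as $\mathbf YB_t$ plus standard normal noise. Fill the unreserved columns with standard normal noise.

Up to TV $o(1)$, the output given $(B,t^*)$ has law $P_B$, and we analyze this ideal law from now on. In the planted case the blocks $B_t$ are independent and identically distributed given $t^*$. Hence $t^*$ is independent of $(B,\mathbf Y,\mathbf X)$.

**Step 3: the instance belongs to $\mathcal G$.** The number of sets $A_t$ that contain a given response is dominated by a binomial variable with mean at most $3$. So with probability $1-o(1)$, every response lies in at most $\log n$ sets, and every planted block satisfies (A.5).

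The rows of $\Omega_{yy}$ then have at most $1+2d_0\log n\le d$ nonzero entries. The rows of $B$ have at most $k_0\log n\le k$. Also $\|BB^\top\|_2\le\|BB^\top\|_1\le d_0k_0/n=o(1)$. Thus $\Omega_B\in\mathcal G$.

In the planted case,
$$B_{t^*}B_{t^*}^\top=\theta\,1_A1_A^\top\quad\text{with}\quad\theta\ge\theta_0:=\frac{\nu^2k_0}{16n}.$$
For large $n$,
$$\theta_0d_0\ge n^{-4\eta}\min\Big\{1,\frac{dk}n\Big\},\qquad\theta_0\sqrt{d_0}\ge n^{-3\eta}\min\Big\{\frac{\sqrt d\,k}{n},\sqrt{\frac kn}\Big\}.\tag{A.6}$$

**Step 4: the spectral bound.** Here $s=1$. Without a clique, $\Omega_{yy}=I$. With a clique, $\|\Omega_{yy}-I\|_2\ge\theta_0d_0/2$. If the claimed bound fails, then $\mathcal R_2=o(\theta_0d_0)$ by (A.6). The test that reports a clique when $\|\hat\Omega-I\|_2\ge\theta_0d_0/4$ has total error at most $0.2+o(1)$. This contradicts Assumption 3.

**Step 5: the Frobenius bound.** If the claimed bound fails, then $\mathcal R_F\le\varrho:=n^{-7\eta}\theta_0\sqrt{d_0}$ by (A.6). The test knows every block except $t^*$, so it can compute
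$$\hat D=\hat\Omega-I-\sum_{t\ne t^*}B_tB_t^\top,\qquad\hat A_i=\{j:\hat D_{ij}\ge\theta_0/2\}.$$
Let $\ell=\lceil\log^2n\rceil$. From each $\hat A_i$ with at least $\ell$ elements, draw a uniform $\ell$-subset. Report a clique if one of these subsets consists of rows of the graph that have at least $\ell$ common neighbors among the columns.

Without a clique, the probability that such a biclique exists is at most $N^{2\ell}2^{-\ell^2}=o(1)$.

Now suppose a clique is planted, and let $\zeta_i$ be the Euclidean norm of row $i$ of $\hat\Omega-\Omega_{yy}$. With probability at least $0.9-o(1)$, the event of Step 3 holds and $\sum_i\zeta_i^2\le p\varrho^2$. Then
$$\frac1s\sum_{t=1}^s\sum_{i\in A_t}\zeta_i^2\le d_0\varrho^2\log n.$$
The index $t^*$ is uniform and independent of these quantities. By Markov's inequality and $|A|\ge d_0/2$, with conditional probability $1-o(1)$ some $i\in A$ has $\zeta_i^2\le2\varrho^2\log^2n$.

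For this $i$, row $i$ of $\hat D$ is within $\zeta_i$ of $\theta1_A$. Therefore
$$|\hat A_i\,\triangle\,A|\le4\zeta_i^2/\theta_0^2\le d_0n^{-\eta}.$$
The subset drawn from $\hat A_i$ then lies in $A$ with probability $1-O(\ell n^{-\eta})$. In that case it has at least $|F|\ge\ell$ common neighbors. The total error of the test is at most $0.1+o(1)$, which again contradicts Assumption 3. ∎

### A.5 Proof of Theorem 4

Let $\Pi$ draw a uniform $d$-subset $A$ of the responses and then draw $B$ from $\Pi(A,m)$, with $m=\lceil d/\sqrt r\rceil\le2d/\sqrt r$. Lemma 3 gives the claims about $\Pi(\mathcal G)$ and the separation.

Let $D=\lfloor\frac12r\log p\rfloor$. We use the following identity (Kunisky, Wein and Bandeira, 2019). For a random mean $\Theta$ observed in standard normal noise, the projection of the likelihood ratio onto polynomials of degree at most $D$ has squared norm $\sum_{j=0}^D\mathbb E\langle\Theta,\Theta'\rangle^j/j!$. Applying it given $\mathbf Y$ and using Cauchy–Schwarz, we obtain
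$$(\mathbb E_\Pi f-\mathbb E_0f)^2\le\operatorname{Var}_0(f)\cdot\mathbb E\sum_{j=1}^D\frac{Q^j}{j!},\qquad Q=\langle\mathbf YB,\mathbf YB'\rangle.\tag{A.7}$$

Let $J$ be the number of groups in which $B$ and $B'$ choose the same column. It is independent of all the row sets, and $\Pr(J\ge j)\le(K/w)^j\le(2q^{-1/3})^j$. If $J=0$, then $Q=0$. We treat the other values in two ranges.

*The range $1\le J\le r\log p$.* Let $H$ be the symmetric part of $BB'^\top$, so that $Q$ is a sum of $n$ independent copies of $Y^\top HY$. We have $Jm^2\le4d^2\log p\le4n$. Hence
$$\|H\|_F\le\mu Jm/n\le1/4,\qquad 2n\|H\|_F^2\le J.$$
Use $-\frac12\log(1-2x)\le x+2x^2$ for $|x|\le1/4$, together with $\operatorname{tr}H\ge0$. This gives
$$\mathbb E_{\mathbf Y}e^{|Q|}\le2e^{n\operatorname{tr}H+J}\le2e^J\prod e^{\mu|T\cap T'|},$$
where the product runs over the $J$ common columns.

Given $A$ and $A'$, the factors are independent. By (A.4) with $\pi=(m/d)^2\le4/r$, each has mean at most $\exp(8\mu|A\cap A'|/r)$. A second use of (A.4) bounds the mean of the product by
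$$\mathbb E\,p^{8\mu|A\cap A'|}\le\exp(d^2p^{8\mu-1})\le e.$$
This range therefore contributes at most $\sum_{j\ge1}2e^{j+1}(2q^{-1/3})^j\le Cq^{-1/3}$ to the expectation in (A.7).

*The range $J>r\log p$.* Given $B$, the variable $\|\mathbf YB\|_F^2$ is a nonnegative combination of $\chi^2_1$ variables with mean $nKm\tau^2\le kd/2$. By Jensen's inequality, its $j$th moment is at most $(2j-1)!!\,(kd/2)^j\le j!\,(kd)^j$. Cauchy–Schwarz then gives $\mathbb E_{\mathbf Y}|Q|^j/j!\le(kd)^j\le q^{j/3}$. This range contributes at most
$$2q^{D/3}(2q^{-1/3})^{r\log p}\le2(2q^{-1/6})^{r\log p}\le4q^{-1/6}.$$

Adding the two contributions completes the proof. ∎
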